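# Guaranteed intruder detection with silently failing agents: team size and detection time in polygonal regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ point agents with bounded speed and sensor discs of radius $r$ flies a fixed schedule over a polygonal region. It must detect an arbitrarily fast intruder who knows the schedule, although up to $f$ sensors have failed unnoticed. We study the least guaranteed detection time $T^*$ as $r\to0$. The governing quantity is the sweep width $w$ of the region: asymptotically, $m=w/2r$ reliable agents are necessary and sufficient. If $N/m$ tends to a non-integer $\kappa_0>2$, $k=\lfloor\kappa_0\rfloor$ and $f=o(N)$, we prove that

$$\ln T^*=\ln (f+1)+(1+o(1))\,(k+1-\kappa_0)\,m\,(f/N)^k+O(\ln\ln m).$$

To tolerate $m^{\varphi}$ failures, $0<\varphi<1$, in time polynomial in $m$, the least team has size asymptotic to $\lceil 1/(1-\varphi)\rceil m$. For a fixed fraction $p$ of failures, it has size asymptotic to $m\ln m/\ln(1/p)$. The lower bounds hold for every schedule, and they are attained by regrouping the agents between sweeps. In comparison, the Lissajous ring formation is defeated by $11N/m+8$ failures.

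## 1. Introduction

A surveillance team with short-range sensors can guarantee the detection of a moving intruder by joining its footprints into a barrier and sweeping it over the region. Borkar, Hangal, Arya, Sinha and Vachhani [1] obtain such a barrier from agents on a Lissajous curve. They name robustness as a main reason for using many agents, provide for spare agents, and reconfigure the formation when an agent is known to have left.

A sensor can also fail while its carrier continues to fly and communicate. Nothing then triggers a reconfiguration, and one gap can undo a whole sweep. This paper determines what spare agents can achieve against such failures. The objectives are:

- **O1** *Detection of every intruder, whatever its speed and its knowledge of the schedule.*
- **O2** *Validity of this guarantee for every unknown set of at most $f$ failed sensors.*
- **O3** *Least detection time for the given team size.*

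Let $m$ be the number of agents needed without failures. If failures are announced, about $m+f$ agents suffice. If they are silent, replicating every agent uses $(f+1)m$. We locate the true requirement between these values. For a fixed polygonal region and $r\to0$, the main findings are:

1. **A staircase of team sizes.** For an integer $k\ge2$, slightly more than $km$ agents tolerate $m^{1-1/k}$ failures in time polynomial in $m$. No larger power of $m$ can be tolerated in polynomial time until the team reaches about $(k+1)m$ (Theorem 4).
2. **The exact exponent of the detection time.** Beyond this tolerance the time grows exponentially. We find the exponent, including its constant, when $N/m$ has a non-integer limit above one and $f=o(N)$ (Theorem 2).
3. **No cost for the intruder's mobility below the threshold.** For teams of at most $m^{2-\gamma}$ agents and suitably fewer failures, the optimal time has the same order as for a stationary target (Theorem 3).

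Section 2 reviews earlier work and Section 3 sets up the model. Section 4 constructs the schedules, and Section 5 proves limits on all schedules. Section 6 combines the two into the main theorems. Section 7 concludes, and the appendix contains the remaining proofs.

## 2. Literature survey

The Lissajous formation of [1] was given a distributed feedback law in [2]. The closest result on failures is by Boldrer, Krátký and Saska [3]. They retain target detection when failures are observable and confined to one half of the ring. Olsen, Stiffler and O'Kane [4] compute visibility-based pursuit plans that survive the malfunction of any one robot. Francos and Bruckstein [5] analyse sweeps against bounded-speed evaders with reliable sensors. Here the failures are unobservable, numerous and arbitrarily placed.

Undetectable sensor faults have been studied in depth for search on lines and rays, with stationary targets [6, 7] and receding targets [8]. In that setting one working robot blocks the target. In the plane, about $m$ robots must work at the same time, and this produces the thresholds above. Redundant stationary barriers are the subject of barrier coverage [9], and series–parallel redundancy is classical in reliability theory [10].

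Sweeping a region by curves of least total length was studied in [11]. The width used below is a version of the Almgren–Pitts min-max width [12], and the proof of Proposition 2 follows the interpolation idea of that theory. Lemma 1 uses the uncrossing argument of Bienstock and Seymour [13] and the row-and-column obstruction from graph searching [14]. Claim 1 is the standard random covering argument [15]. The main new step is Proposition 5, which shows that no planar arrangement of discs is essentially more reliable than $m$ disjoint groups in series.

## 3. Preliminaries

Let $\Omega$ be a bounded connected open set whose boundary consists of finitely many disjoint simple polygons. We assume the following.

1. Agents are points moving in the plane at speed at most $1$, from initial positions of our choice. They may fly and sense over obstacles, and may share positions.
2. At time $t$, agent $i$ senses the closed disc $D_i(t)$ of radius $r$ about itself, unless it belongs to the unknown failure set $F$.
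3. An intruder is any continuous path in $\Omega$.

The team learns nothing before detection, so a deterministic strategy is a fixed schedule. A schedule on $[0,T]$ is *$f$-tolerant* if it detects every intruder for every $F$ with $|F|\le f$. Let $T^*(N,f)$ be the infimum of such $T$, or $\infty$ if there is none. Flying an $f$-tolerant schedule forwards and backwards gives persistent surveillance with detection delay at most $2T$.

Given $F$, let $U(t)$ be the set of positions at time $t$ of intruders not yet detected. Then $U(t)$ is a union of components of $\Omega\setminus\bigcup_{i\notin F}D_i(t)$. Indeed, a path in such a component is unobserved for a short time before $t$, and the intruder can traverse it in that time. Since an intruder may also stand still,

$$|U(t)\setminus U(t+\tau)|\le N(2r\tau+\pi r^2).\tag{1}$$

**Notation:** For a planar set, $|\cdot|$ is area. The constants $C$ depend on $\Omega$ and on fixed parameters such as $\varepsilon$, but not on $r,N,f$. All asymptotic statements are for $r\to0$.

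### Sweep width

Write $\operatorname{Per}(P;\Omega)$, or $\operatorname{Per}P$, for the perimeter of $P$ inside $\Omega$. We use standard facts on sets of finite perimeter [16]: polygonal approximation in area and perimeter, the isoperimetric inequalities, the coarea formula, and

$$\operatorname{Per}(P\cup P')+\operatorname{Per}(P\cap P')\le\operatorname{Per}P+\operatorname{Per}P'.\tag{2}$$

An *$\eta$-chain* is a sequence $\emptyset=P_0,\dots,P_n=\Omega$ of subsets of $\Omega$ with $|P_i\setminus P_{i-1}|\le\eta$. Let $w_\eta(\Omega)$ be the infimum of $\max_i\operatorname{Per}P_i$ over all $\eta$-chains. Define

$$w=w(\Omega)=\sup_{\eta>0}w_\eta(\Omega),\qquad m=\frac{w}{2r},\qquad \kappa=\frac Nm .$$

The definition of the sweep width $w$ applies to any bounded open set.

**Lemma 1.**

1. *For all $W>w$ and $\eta>0$, there is an increasing $\eta$-chain of polygonal sets with perimeters at most $W$.*
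2. *We have $0<w\le\operatorname{diam}\Omega$. For an $L\times H$ rectangle, $w=\min(L,H)$.*
3. *For every $\varepsilon>0$, some open $\Omega'$ with closure in $\Omega$ has $w(\Omega')>(1-\varepsilon)w$.*

### Survival of groups

Split $N$ agents into $M$ groups whose sizes $n_1,\dots,n_M$ differ by at most one. Let $\Pi(N,M,f)$ be the probability that a uniformly random set of $f$ agents contains no whole group. In particular, $\Pi=0$ if $M>N$. For $N>M$ and $k=\lfloor N/M\rfloor$, put

$$\Lambda(N,M,f)=\begin{cases} f\ln\dfrac{N}{2(N-M)}, & k=1,\\[2mm] \big((k+1)M-N\big)(f/N)^k, & k\ge2.\end{cases}\tag{3}$$

**Lemma 2.**

1. *For any $M$ disjoint sets of agents, a uniformly random $f$-set contains none of them with probability at most $\Pi(N,M,f)$.*
2. *For $M\le N$,*
$$1-M\Big(\frac fN\Big)^{\lfloor N/M\rfloor}\le\Pi\le\exp\Big(-\sum_{j}\Big(\frac{(f-n_j)_+}{N}\Big)^{n_j}\Big).$$
3. *If $M\to\infty$, $N/M$ tends to a non-integer greater than $1$, and $f=o(N)$, then $-\ln\Pi=(1+o(1))\Lambda+o(1)$.*

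Both lemmas are proved in the appendix.

## 4. Proposed surveillance strategy

### 4.1 Failures in the Lissajous ring

We first show that spare agents give little protection to the ring of [1]. In the rectangle $(-A,A)\times(-B,B)$, its agent $i$ is at

$$\big(A\cos(\psi_i-as),\;B\sin(\psi_i+bs)\big).$$

Here $N=a+b$, the phases $\psi_i$ are equally spaced, and $s$ increases with time from $0$.

**Proposition 1.** *If $m>20$, some set of at most $11\kappa+8$ failures lets an intruder evade this formation for ever.*

**Proof.** Use the coordinates $X=x/A$, $Y=y/B$. Each footprint then lies within distance $\rho=1/m$ of its agent. Let the agents with $\psi_i$ within $4\rho$ of a multiple of $\pi/4$ fail. There are at most $8(4\rho N/\pi+1)\le11\kappa+8$ of them.

Whenever $Ns$ is a multiple of $\pi$, the agents lie on the unit circle. Each quadrant then contains an unobserved ray from the origin within angle $\pi/8$ of its diagonal. These rays, the circle of radius $1.05$ and the diagonals give unobserved paths in the rectangle between the four points $(\pm0.9,\pm0.9)$.

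Every agent satisfies $(X\pm Y)^2\le2\pm2\sin Ns$. Between consecutive multiples of $\pi$ the sine keeps its sign, so two of the four points stay unobserved. The intruder moves to one of these points at each such instant. ∎

### 4.2 A sweep by reliable agents

**Proposition 2.** *For every $\varepsilon>0$ and all small $r$, a team of $M=\lceil(1+\varepsilon)m\rceil$ reliable agents detects every intruder within time $C$.*

The proof is in the appendix. We call the $M$ trajectories of this sweep *posts*. They stay in a bounded set that does not depend on $r$.

### 4.3 Regrouping between sweeps

Each post is now held by a group of agents, and the groups change after every sweep. The random choices below are made once, when the schedule is designed. The intruder knows their outcome.

**Algorithm 1** (REGROUP). Inputs: $N$, the $M$ posts, and a number of rounds $R$. In each round:

1. Draw an independent, uniformly random partition of the agents into $M$ groups whose sizes differ by at most one.
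2. Fly group $j$ to the start of post $j$.
3. Carry out the sweep of Proposition 2.

**Claim 1.** *Let $\Pi=\Pi(N,\lceil(1+\varepsilon)m\rceil,f)>0$. Then*

$$T^*(N,f)\le C\,\frac{(f+1)\ln N}{\Pi}.\tag{4}$$

*If $1-\Pi\le N^{-\gamma}$ for a fixed $\gamma>0$, then $T^*(N,f)\le C(f+1)$.*

**Proof.** A round takes time at most $C$. It detects every intruder if no group lies inside $F$. For a fixed $F$ of size $f$, this happens with probability $\Pi$, independently in each round. There are at most $N^f$ such sets, so some outcome is $f$-tolerant once $N^f(1-\Pi)^R<1$. Take $R=\lceil(f\ln N+1)/\Pi\rceil$ for the first bound and $R=\lfloor f/\gamma\rfloor+1$ for the second. ∎

### 4.4 An explicit schedule for a rectangle

Consider an $L\times H$ rectangle with $H\le L$. Use a column of $M=\lceil H/2r\rceil$ posts that crosses the rectangle in alternating directions. Label $N=kM$ agents by $(j,i)$, with $1\le j\le k$ and $i\in\mathbb Z_M$. A round is specified by shifts $s_1=0$ and $s_2,\dots,s_k\in\mathbb Z_M$. In it, post $i$ is held by the agents $(j,i+s_j)$.

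**Proposition 3.** *If $f<kM^{1-1/k}$, any $\lfloor(f/k)^k\rfloor+1$ distinct shift vectors give an $f$-tolerant schedule. Each round takes time at most $L+H$.*

**Proof.** A choice of one agent from each layer $j$ forms a group for exactly one shift vector. If layer $j$ has $f_j$ failures, at most $\prod_jf_j\le(f/k)^k$ shift vectors therefore leave a post unguarded. This is less than the number $M^{k-1}$ of available vectors. ∎

For example, take $M=100$ and $k=2$. Then $200$ agents tolerate any $19$ failures within $91$ sweeps. The same agents in permanent pairs tolerate only one.

**Remark 1.** This schedule can be flown without overlap by agents of radius $r_d\le r/8k$. Offset layer $j$ sideways by $4(j-1)r_d$, and compute $M$ with $r-4kr_d$ in place of $r$. During a cyclic shift, the block of agents that wraps around steps aside by $2r_d$, passes the other block, and steps back.

### 4.5 Large teams

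A much larger team can sweep many small cells at once. A round is then too short to regroup agents across the region, but mixing between adjacent cells is enough.

**Proposition 4.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. If $r$ is small, $Cm\le N\le m^{2-\gamma}$ and $f\le N^{1-\gamma}$, then $T^*(N,f)\le C(f+1)m/N$.*

The proof is in the appendix.

## 5. Limits on every schedule

### 5.1 A stationary intruder

An $f$-tolerant schedule must bring $f+1$ different agents within range of every point. Hence

$$(f+1)|\Omega|\le N(2rT+\pi r^2).\tag{5}$$

When $N=o(m^2)$, this gives $T^*\ge(f+1)m/(CN)$.

### 5.2 Reduction of a barrier to disjoint groups

A general schedule may use curved, branching or multiple barriers. We reduce all of them to the situation of Lemma 2. The reduction has to be made before the failures are chosen, because the expected number of gaps can be far smaller than any error term proportional to $m$.

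Fix $\varepsilon\in(0,\frac12)$ and let $M=\lceil(1-\varepsilon)m\rceil$. A *test* is a family of $M$ disjoint sets of agents. A failure set *breaks* the test if it contains one of these sets.

**Proposition 5.** *Fix $\eta>0$ and an open set $\Omega'$ with closure in $\Omega$. Let $r$ be small and $m/2\le N\le m\ln^2m$. For every placement of the discs $D_1,\dots,D_N$, there is a list of at most $\exp(C\kappa^4)$ tests with the following property.*

*If $F$ breaks every test on the list, and $U$ is a union of components of $\Omega\setminus\bigcup_{i\notin F}D_i$, then some $P\subset\Omega'$ satisfies*

$$\operatorname{Per}(P;\Omega')\le(1-\varepsilon/2)\,w,\qquad |P\,\triangle\,(U\cap\Omega')|\le\eta .$$

**Proof.** Let $K=1+2\pi rN+\operatorname{length}(\partial\Omega)$, so that $K\le C\kappa$. Let $\sigma>0$ be a small constant depending on $\Omega,\Omega',\varepsilon,\eta$. Set

$$h=\sigma/K,\qquad \ell=\sigma^2/K^2,\qquad J=\lceil K^4/\sigma^3\rceil .$$

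*Step 1: large components.* Let $O_1,O_2,\dots$ be the components of $\Omega$ minus **all** $N$ discs, in order of decreasing area and padded with empty sets. Their full perimeters sum to at most $K$. The isoperimetric inequality gives $\sum_j|O_j|^{1/2}\le K$, so $|O_j|\le K^2/j^2$. For small $r$, the remainder $Z=\Omega\setminus(O_1\cup\dots\cup O_J)$ therefore satisfies

$$|Z|\le K^2/J+N\pi r^2\le2\sigma\ell .$$

*Step 2: a grid.* Translate a square grid of mesh $\ell$ uniformly at random. The expected length of its lines inside $Z$ is $2|Z|/\ell\le4\sigma$. The expected number of discs meeting a grid line is at most $4rN/\ell\le K/\ell$. By Markov's inequality, we can fix a translation for which these quantities are at most $12\sigma$ and $3K/\ell$.

Let $\mathcal Q$ be the set of closed grid squares contained in $\Omega$. For small $\sigma$, they cover the $h$-neighbourhood of $\Omega'$.

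For $S\subset\{1,\dots,J\}$, put $E=\bigcup_{j\in S}O_j$ and $E'=\bigcup_{j\le J,\,j\notin S}O_j$. Let $\mu$ be the distributional gradient of $\mathbf 1_E$. It is a vector measure of total variation at most $K$. Inside $\Omega$ it is carried by circular arcs, so it gives no mass to grid lines. By the divergence theorem, for $Q\in\mathcal Q$ with outward normal $\nu$,

$$b_Q:=\mu(Q)=\int_{\partial Q}\mathbf 1_E\,\nu\,ds .$$

Call $S$ *heavy* if $\sum_{Q\in\mathcal Q}|b_Q|\ge(1-3\varepsilon/4)w$.

*Step 3: a test for each heavy set.* In each square with $b_Q\ne0$, consider the chords in the direction of $b_Q$. Index them by the perpendicular coordinate $y$. The formula for $b_Q$ gives

$$|b_Q|=\int\big(\mathbf 1_E(\text{end of the chord})-\mathbf 1_E(\text{start of the chord})\big)\,dy .$$

So the chords that end in $E$ and start outside $E$ have measure at least $|b_Q|$. Those that start in $Z$ have measure at most the length of $\partial Q\cap Z$. Summing over the squares, the chords from $E'$ to $E$ have total measure at least $(1-3\varepsilon/4)w-24\sigma$.

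In each square, select those chords from $E'$ to $E$ whose coordinate $y$ lies in an arithmetic progression of step $2r(1+\sigma)$. Averaging over the offsets of the progressions shows that we can select at least

$$\frac{(1-3\varepsilon/4)w-24\sigma}{2r(1+\sigma)}$$

chords in all. A disc meets at most one selected chord in each square, and it meets at most four squares.

Discard every chord that meets a disc touching a grid line. This removes at most $12K/\ell=O(\ln^6m)$ chords. For small $\sigma$ and $r$, at least $M$ chords remain, and no disc meets two of them.

Keep $M$ chords, and for each take the set of agents whose discs meet it. These sets form the test for $S$. If $F$ breaks it, an unobserved chord in $\Omega$ joins $E$ to $E'$. The list consists of these tests, of which there are at most $2^J\le\exp(C\kappa^4)$.

*Step 4: the set $P$.* Let $F$ and $U$ be as in the statement. Each $O_j$ is contained in $U$ or disjoint from it. Take $S=\{j\le J:O_j\subset U\}$. Then $U\triangle E\subset Z$, and no unobserved chord joins $E$ to $E'$. Hence $S$ is not heavy.

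Let $\phi_h$ be a standard mollifier supported in the disc of radius $h$, and put $u=\mathbf 1_E*\phi_h$. For $x\in\Omega'$,

$$\nabla u(x)=\sum_{Q\in\mathcal Q}\int_Q\phi_h(x-z)\,d\mu(z).$$

Replacing $z$ by the centre of $Q$ changes $\phi_h(\cdot-z)$ by at most $C_0\ell/h$ in $L^1$, where $C_0$ is absolute. Therefore

$$\int_{\Omega'}|\nabla u|\le\sum_Q|b_Q|+C_0K\ell/h\le(1-3\varepsilon/4)w+C_0\sigma .$$

By the coarea formula, for some $\lambda\in(\sqrt\sigma,1-\sqrt\sigma)$ the set $P=\{u>\lambda\}\cap\Omega'$ satisfies

$$\operatorname{Per}(P;\Omega')\le\frac{(1-3\varepsilon/4)w+C_0\sigma}{1-2\sqrt\sigma}.$$

Also $\|u-\mathbf 1_E\|_1\le Kh=\sigma$, so $|P\triangle(U\cap\Omega')|\le\sqrt\sigma+|Z|\le\sqrt\sigma+2\sigma$. Both required bounds hold for small $\sigma$. ∎

### 5.3 Choice of the failed agents

**Claim 2.** *For small $r$ and $m/2\le N\le m\ln^2m$,*

$$T^*(N,f)\ge e^{-C\kappa^4}\,\frac{f+1}{\Pi\big(N,\lceil(1-\varepsilon)m\rceil,\lfloor(1-\varepsilon)f\rfloor\big)}.\tag{6}$$

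**Proof.** By Lemma 1, choose $\Omega'$ and $\eta\le|\Omega|$ with $w_{3\eta}(\Omega')>(1-\varepsilon/2)w$. Let $\tau=\eta/(4rN)=\eta/(2w\kappa)$, and take $r$ so small that $N\pi r^2\le\eta/2$.

Consider an $f$-tolerant schedule of duration $T$. By (5), $T\ge\tau$. Choose times $0=t_0<\dots<t_n=T$ at most $\tau$ apart, with $n+1\le3T/\tau$. Collect the tests that Proposition 5 gives at these times. Their number is

$$D\le3(T/\tau)\exp(C\kappa^4).$$

No set $F$ of at most $f$ agents breaks all these tests. Suppose that one did, and let $P_j$ be the set that Proposition 5 gives for $U(t_j)$. We have $|\Omega\setminus U(0)|\le\eta$ and $U(T)=\emptyset$. By (1), also $|U(t_j)\setminus U(t_{j+1})|\le\eta$. Thus

$$\emptyset,\ \Omega'\setminus P_0,\ \dots,\ \Omega'\setminus P_n,\ \Omega'$$

is a $3\eta$-chain in $\Omega'$ with perimeters at most $(1-\varepsilon/2)w$. This contradicts the choice of $\eta$.

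Now draw $\lfloor(1-\varepsilon)f\rfloor$ agents at random, and let $\Pi$ be the denominator in (6). By Lemma 2(1), some outcome leaves at most $D\Pi$ tests unbroken. Every test has a set of size at most $N/M\le2\kappa$. Adding one such set for each unbroken test gives a failure set that breaks all tests. It must have at least $f+1$ members, so

$$2\kappa D\Pi\ge f+1-\lfloor(1-\varepsilon)f\rfloor\ge\varepsilon(f+1).$$

Substituting the bound on $D$ proves (6). If $\Pi=0$, the inequality shows that no $f$-tolerant schedule exists. ∎

## 6. Detection time and number of agents

All results in this section are for the model of Section 3. Claims 1 and 2 together reduce the geometric problem to one explicit probability.

**Theorem 1.** *Fix $\varepsilon\in(0,\frac12)$ and put $M_\pm=\lceil(1\pm\varepsilon)m\rceil$. For small $r$, $m/2\le N\le m\ln^2m$ and $0\le f<N$,*

$$e^{-C\kappa^4}\frac{f+1}{\Pi(N,M_-,\lfloor(1-\varepsilon)f\rfloor)}\;\le\;T^*(N,f)\;\le\;C\,\frac{(f+1)\ln N}{\Pi(N,M_+,f)},$$

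*where $1/0=\infty$.*

**Theorem 2.** *Suppose that $N/m$ tends to a non-integer $\kappa_0>1$ and that $f=o(N)$. Put $k=\lfloor\kappa_0\rfloor$. Then*

$$\ln T^*(N,f)=\ln(f+1)+(1+o(1))\Lambda_0+O(\ln\ln m),$$

*where*

$$\Lambda_0=\begin{cases} f\ln\dfrac{\kappa_0}{2\kappa_0-2}, & k=1,\\[2mm] (k+1-\kappa_0)\,m\,(f/N)^k, & k\ge2.\end{cases}$$

**Proof.** For small $\varepsilon$, both ratios $N/M_\pm$ have limits in $(k,k+1)$. By Lemma 2(3) and (3), both probabilities in Theorem 1 then satisfy $-\ln\Pi=(1+O(\varepsilon))\Lambda_0+O_\varepsilon(1)$. For each fixed $\varepsilon$, all constants are eventually smaller than $\ln\ln m$. Take logarithms in Theorem 1 and let $\varepsilon\to0$. ∎

The next theorem gives two ranges in which the bound (5) for a stationary intruder has the correct order.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Then $T^*(N,f)=\Theta\big((f+1)m/N\big)$ in each of the following cases:*

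1. *$N/m\to\kappa_0>k$ for an integer $k\ge2$, and $f\le m^{1-1/k-\gamma}$.*
2. *$Cm\le N\le m^{2-\gamma}$ and $f\le N^{1-\gamma}$, with $C$ as in Proposition 4.*

**Proof.** The lower bounds follow from (5). In the first case, choose $\varepsilon$ so that $N\ge kM_+$. Lemma 2(2) gives $1-\Pi\le2m^{-k\gamma}\le N^{-\gamma}$, so Claim 1 applies. The second upper bound is Proposition 4. ∎

**Theorem 4.** *Fix $\delta\in(0,\frac12)$. The following hold for small $r$, with $c>0$ depending only on the fixed parameters.*

1. *(No failures.) If $N\ge(1+\delta)m$, then $T^*(N,0)=O(1)$. If $N\le(1-\delta)m$, then $T^*(N,0)=\infty$.*
2. *(A power of $m$.) Fix $\varphi\in(0,1)$, and let $f=\lfloor m^\varphi\rfloor$ and $k=\lceil1/(1-\varphi)\rceil$. If $N\ge(k+\delta)m$, then $T^*=O(f\ln m)$. If $N\le(k-\delta)m$, then $T^*\ge\exp(m^c)$.*
3. *(A fixed fraction.) Fix $p\in(0,1)$, and let $f=\lfloor pN\rfloor$ and $N_p=m\ln m/\ln(1/p)$. If $N=\lceil(1+\delta)N_p\rceil$, then $T^*=O(N)$. If $N\le(1-\delta)N_p$, then $T^*\ge\exp(m^c)$.*

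**Proof.** For fixed $f$, adding agents cannot increase $T^*$. In parts 1 and 2 it therefore suffices to treat the extreme values of $N$. Throughout, take $\varepsilon$ small in terms of the fixed parameters.

Part 1 follows from Proposition 2 and from (6) with $M_->N$.

For the upper bound in part 2, we have $N\ge kM_+$ and $k\ge2$. Hence $1-\Pi\le2k^{-k}m^{1-k(1-\varphi)}\le\frac12$, and (4) applies. For the lower bound, use Theorem 2 with $\kappa_0=k-\delta$. Here $\Lambda_0$ has order $m^{1-(k-1)(1-\varphi)}$, which is a positive power of $m$.

For the upper bound in part 3, every group has at least $(1+\delta/2)\ln m/\ln(1/p)$ members. Thus $1-\Pi\le2m^{-\delta/2}$, and Claim 1 applies.

For the lower bound in part 3, part 1 lets us assume that $N\ge m/2$. Every group now has at most $(1-\delta/2)\ln m/\ln(1/p)$ members. If $M_-\le N$, each term of the sum in Lemma 2(2) is at least $((1-2\varepsilon)p)^{n_j}\ge m^{-1+\delta/4}$. In all cases the denominator in (6) is therefore at most $\exp(-m^{\delta/4}/2)$, whereas $\kappa^4=O(\ln^4m)$. ∎

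## 7. Conclusion

Against silent failures, spare agents are effective when the formation keeps changing who flies with whom. Slightly more than twice the minimal team tolerates $\sqrt m$ arbitrary failures in polynomial time, and slightly more than three times tolerates $m^{2/3}$. No schedule of those sizes improves these exponents, in any polygonal region.

The results have three limitations. The lower bounds other than (5) use the unlimited speed of the intruder. Theorem 2 excludes integer limits of $N/m$, where the exponent changes order. Agents of non-zero size are treated only for the explicit schedule of Section 4.4.

## Appendix

**Proof of Lemma 1.**

*Part 1.* Approximate an $\eta/2$-chain with perimeters below $W$ by a polygonal $\eta$-chain with perimeters below $W$. Its sets generate a finite family under unions and intersections. Among the $\eta$-chains of the same length in this family with perimeters at most $W$, minimise $\sum\operatorname{Per}P_i$, and then $\sum|P_i|$.

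Suppose that $|P_{i-1}\setminus P_i|>0$. Then $1<i<n$. Replacing $P_i$ by $P_{i-1}\cup P_i$ preserves the chain condition, so minimality gives $\operatorname{Per}(P_{i-1}\cup P_i)\ge\operatorname{Per}P_i$. By (2), $\operatorname{Per}(P_{i-1}\cap P_i)\le\operatorname{Per}P_{i-1}$. Replacing $P_{i-1}$ by this intersection also preserves the chain condition, and it lowers the total area. This is a contradiction.

*Part 2.* A moving straight cut gives $w\le\operatorname{diam}\Omega$. Every fine chain contains a set of area between $|\Omega|/3$ and $2|\Omega|/3$, so the relative isoperimetric inequality gives $w>0$.

For a rectangle with $H\le L$, a straight cut gives $w\le H$. Suppose that $w<H-\zeta$ with $\zeta>0$. Take a polygonal $\eta$-chain with $\eta<\zeta^2$ and perimeters at most $H-\zeta$. For each $P_i$, the full horizontal chords that miss its boundary have total width at least $\zeta$, and so do the vertical ones. Their union is connected, so it lies inside $P_i$ or outside it. At some step it changes from outside to inside. Then $P_i\setminus P_{i-1}$ contains all crossings of the horizontal chords for $P_i$ with the vertical chords for $P_{i-1}$. These have area at least $\zeta^2$, a contradiction.

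*Part 3.* A partition of unity gives a smooth compactly supported vector field whose inward normal component is positive on every closed edge of $\Omega$. For small $s>0$, its flow $\Phi_s$ maps $\overline\Omega$ into $\Omega$ and is $(1+O(s))$-bi-Lipschitz. Pulling chains back shows that $\Omega'=\Phi_s(\Omega)$ has width at least $(1-O(s))w$. ∎

**Proof of Lemma 2.**

*Part 1.* Enlarging the sets to a partition can only increase the probability. Take two parts of sizes $a\ge b+2$, and condition on the failures outside them. Let $j$ be the number of survivors in their union. If $j=0$, both parts are lost however the union is split. Otherwise, the number of survivor sets that miss one part is $\binom aj+\binom bj$. By convexity, this does not increase when $(a,b)$ is replaced by $(a-1,b+1)$. Repeat until the partition is balanced.

*Part 2.* A group of size $n$ lies in the random set with probability between $((f-n)_+/N)^n$ and $(f/N)^n$. The lower bound on $\Pi$ is the union bound. The membership indicators of a uniform $f$-set are negatively associated [17]. So $\Pi$ is at most the product of the survival probabilities of the groups, which gives the upper bound.

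*Part 3.* If $k=1$, there are $N-M$ pairs, and the other groups are singletons. Drawing the failures one at a time gives

$$\Pi=\prod_{j=0}^{f-1}\frac{2(N-M)-2j}{N-j},$$

and the assertion follows from $f=o(N)$.

Let $k\ge2$. By passing to subsequences, assume that $f$ is bounded or that $f\to\infty$. In the first case $\Lambda\to0$ and $\Pi\to1$. In the second, part 2 gives $-\ln\Pi\ge(1-o(1))\Lambda$, because $(k+1)M-N$ groups have size $k$.

For the converse, fix a small $\theta>0$ and let the agents fail independently with probability $q=(1+\theta)f/N$. Since $\Pi$ is non-increasing in $f$,

$$\Pi\ge\prod_j(1-q^{n_j})-\Pr\big(\mathrm{Bin}(N,q)<f\big)\ge e^{-((1+\theta)^k+o(1))\Lambda}-e^{-\theta^2f/4}.$$

The last term is negligible, since $\Lambda=O(f^2/N)=o(f)$. Let $\theta\to0$. ∎

**Proof of Proposition 2.** We use barriers of total length at most $w+4\varepsilon$; rescaling $\varepsilon$ then gives the statement. Let $W=w+\varepsilon$, and let $a\le\varepsilon/10$ be small. By Lemma 1, take an increasing polygonal $a^2$-chain with perimeters at most $W$.

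First modify each set of the chain as follows. While some closed axis-parallel square $Q$ of side $a$ contains more than $\varepsilon$ of its perimeter, add $Q\cap\Omega$ to the set. Each addition lowers the perimeter by at least $\varepsilon-4a\ge\varepsilon/2$, so there are at most $2W/\varepsilon$ additions. The end sets are unchanged. Consecutive sets $P,P'$ now satisfy $|P\triangle P'|\le(1+4W/\varepsilon)a^2$.

For each such pair, choose a grid of mesh $a$ whose lines contain no edge of $P$ or $P'$. By averaging, we can arrange that its lines meet $P\triangle P'$ in length at most $2|P\triangle P'|/a$. This is at most $\varepsilon$ for small $a$.

Change $P$ into $P'$ one square at a time, in increasing order of $\operatorname{Per}(P';Q\cap\Omega)-\operatorname{Per}(P;Q\cap\Omega)$. The partial sums of these differences form a convex sequence, so they are largest at an end. Including the seams on grid lines, every intermediate set has perimeter at most $W+\varepsilon$.

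We obtain a finite sequence $\emptyset=H_0,\dots,H_n=\Omega$ that does not depend on $r$. The sets $H_{j-1}$ and $H_j$ differ only in a square $Q_j$. With the boundaries of the $H_j$ taken inside $\Omega$, the union $\partial H_{j-1}\cup\partial H_j\cup\partial Q_j$ has length at most $W+2\varepsilon+4a$. Subdivide all these boundaries into one finite collection of non-overlapping segments. A segment of length $l$ is guarded by $\lceil l/2r\rceil$ stationary agents.

Suppose that $\partial H_{j-1}$ is guarded and $H_{j-1}$ contains no undetected intruder. Spare agents occupy the remaining segments of $\partial H_j\cup\partial Q_j$. A row of $\lceil a/2r\rceil$ further agents then crosses $Q_j$ and clears it. Now $H_j\subset H_{j-1}\cup Q_j$ is clear and guarded, and all other agents are released.

Each step takes bounded time and uses at most $(w+4\varepsilon)/2r+C$ agents. After the last step, $\Omega$ is clear. ∎

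**Proof of Proposition 4.** Enclose $\Omega$ in a square and divide it into $n\times n$ cells, with $n\le m$. In one round, posts guard the four sides of every cell while another row of posts crosses it. This takes time $O(1/n)$ and at most $C_1m/n$ posts per cell, where $C_1\ge1$ depends only on $\Omega$. The round detects every intruder if each post has a working agent. Set

$$k=\lceil6/\gamma\rceil,\qquad n=\lfloor N/(2kC_1m)\rfloor,\qquad K=N/n^2,\qquad R=4(f+1).$$

Then $1\le n\le m$, $K\ge2kC_1m/n$ and $K\ge m^2/N\ge N^{\gamma/2}$.

*Cells.* Give each agent an independent random walk on the cells, started from the uniform distribution. Between rounds, each coordinate independently changes by $\pm1$ with probability $\frac14$ each, and stays put if the move is blocked. The uniform distribution is stationary. By the standard local bound for this walk, its $j$-step transition probabilities are at most $C(1/j+1/n^2)$.

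By Chernoff's bound, every cell contains at least $K/2$ agents in each of the $R$ rounds, except with probability at most $Rn^2e^{-K/8}=o(1)$.

Fix a sequence of cells $c_1,\dots,c_R$. Let $Y$ count the rounds $t$ in which a given agent is in $c_t$. From any time and cell, the expected number of present and future coincidences is at most

$$G=C(\ln N+R/n^2).$$

Ordering the times and using the Markov property, as in Khas'minskii's lemma [18], gives $\mathbb E\,Y^j\le j!\,G^j$. Hence $\mathbb E\,e^{Y/2G}\le2$. The counts of $f$ given agents therefore sum to more than $8GR\ln N$ with probability at most $2^fN^{-4R}$.

There are at most $N^fn^{2R}\le N^{f+R}$ choices of the agents and the cell sequence. We can thus fix walks for which this sum is at most $8GR\ln N$ for every choice, and every cell always contains at least $K/2$ agents.

Given $F$ of size $f$, let $c_t$ be a cell with the most failed agents in round $t$. It follows that in at least $R/2$ rounds, no cell contains more than $16G\ln N$ failed agents. In these rounds, the failed fraction of every cell is at most

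$$\frac{32G\ln N}{K}\le C\ln N\Big(\frac{\ln N}{K}+\frac{f+1}{N}\Big)\le N^{-\gamma/3}.$$

*Posts.* In each round and cell, assign disjoint groups of $k$ agents to the posts uniformly at random. There are enough agents for this, and at most $N$ posts in all. In each of the rounds just identified, some group lies in $F$ with probability at most $N\cdot N^{-k\gamma/3}\le1/N$. All these rounds fail with probability at most $N^{-2f-2}$.

A union bound over $F$ gives an $f$-tolerant schedule. Agents travel a distance $O(1/n)$ between rounds, so its duration is $O(R/n)=O((f+1)m/N)$. ∎
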